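\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Hhat}{\widehat{H}^G}

\begin{document}
\title[Hardness above the uniqueness threshold]{A Short Proof of Hardness above the Uniqueness Threshold of the Hardcore Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hardcore model gives each independent set $I$ of a graph the weight $\lambda^{|I|}$. We give a short proof that, for every fixed $d\geq 3$ and every fixed
\[
\lambda>\lambda_c(d)=\frac{(d-1)^{d-1}}{(d-2)^d},
\]
its partition function has no fully polynomial randomized approximation scheme on graphs of maximum degree at most $d$, unless NP$=$RP. The theorem is due to Sly for $\lambda$ near $\lambda_c$, and to Sly and Sun and to Galanis, \v{S}tefankovi\v{c} and Vigoda in general.

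The gadget is an unmodified random regular bipartite graph. We analyze it with a first moment bound, the FKG inequality and the Bethe lower bound, which we prove by a brief induction on edges. The proof needs no second moment computation, no Gibbs measures on trees, no local weak convergence and no PCP theorem.
\end{abstract}

\maketitle

\section{Introduction}

In the hardcore model with fugacity $\lambda>0$, an independent set $I$ of a graph $G$ is chosen with probability $\lambda^{|I|}/Z_G$. The normalizing sum $Z_G$ is the partition function. On graphs of maximum degree $d$ the complexity of approximating $Z_G$ changes at
\[
\lambda_c(d)=\frac{(d-1)^{d-1}}{(d-2)^d},
\]
the largest fugacity at which the model on the infinite $d$-regular tree has only one Gibbs measure~\cite{Kelly}. Below $\lambda_c(d)$, Weitz~\cite{Weitz} gave a deterministic approximation scheme. Sly~\cite{Sly} proved that in an interval $\lambda_c(d)<\lambda<\lambda_c(d)+\varepsilon(d)$ there is no fully polynomial randomized approximation scheme (FPRAS) unless NP$=$RP. The upper restriction on $\lambda$ was removed in~\cite{GGSVY,SlySun,GSV16}.

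This paper gives a short and elementary proof of Sly's theorem, for all fugacities above the threshold.

\begin{maintheorem}\label{t:main}
Fix $d\geq 3$ and $\lambda>\lambda_c(d)$. If NP$\neq$RP, then the hardcore partition function at fugacity $\lambda$ has no FPRAS on graphs of maximum degree at most~$d$.
\end{maintheorem}

Since $\lambda_c(6)=3125/4096<1$, the second theorem of~\cite{Sly}, originally proved with computer assistance, follows at once.

\begin{maintheorem}\label{t:lambda1}
Fix $d\geq 6$. If NP$\neq$RP, then the number of independent sets has no FPRAS on graphs of maximum degree at most~$d$.
\end{maintheorem}

\subsection{Background and Previous Results}

Dyer, Frieze and Jerrum~\cite{DFJ} introduced random regular bipartite graphs as gadgets for this problem. Above $\lambda_c$ a typical independent set of such a graph favors one of the two sides, and the favored side, called the phase, can encode a bit. Sly~\cite{Sly} joined copies of a gadget so that the phases encode a maximum cut. The difficult step in his proof and its successors is to show that, given the phase, the spins at the points of attachment are nearly independent. There have been two approaches to it.

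The first is the second moment method with small subgraph conditioning. Sly built on the computation of Mossel, Weitz and Wormald~\cite{MWW} and added an analysis of reconstruction on trees. The optimization problem in the second moment was treated further in~\cite{GGSVY,GSV16}, and then solved for general spin systems by means of matrix norms in~\cite{GSV15}. Ju, Liu and Yin~\cite{JLY} recently used a long moment analysis to reach fugacities polynomially close to $\lambda_c$.

The second approach, that of Sly and Sun~\cite{SlySun}, is the simplest earlier proof we know. They compute the limiting free energy of locally tree-like bipartite graphs by interpolating in $\lambda$. From it they identify the local weak limit of each phase on expanders with an extremal Gibbs measure on the tree, and they deduce approximate independence from this limit. Their gadget has constant size, so the reduction starts from the hardness of \emph{approximating} Max-Cut~\cite{AK}, which rests on the PCP theorem.

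\subsection{Proof Techniques}

We keep Sly's plan of encoding a cut by phases, but ask something different of the gadget: in each phase, every signed sum of spins should be concentrated (Theorem~\ref{t:gadget}). This follows from three inequalities. Given a phase and a set $S$ of vertices, let $X_S$ be the excess occupation of $S$ in the direction of that phase. Consider the partition function tilted by $e^{tX_S}$ for a small $t>0$.
\begin{itemize}
\item The Bethe lower bound bounds it from below for \emph{every} $S$.
\item The first moment gives a nearly matching upper bound when $S$ is empty or is the whole vertex set.
\item By the FKG inequality, the product of the values for $S$ and its complement is at most the product of the values for the empty set and the whole set.
\end{itemize}
Hence the lower bound is nearly tight for every $S$, and Markov's inequality gives concentration.

We then join copies of the gadget at randomly chosen places. Each link is made by deleting two vertices and adding one edge. This amounts to conditioning on an event involving four spins, and concentration lets us replace each of these spins by its predicted mean. The errors are polynomially small, so we can reduce from exact Max-Cut.

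Several ingredients come from earlier work. The Bethe lower bound (Lemma~\ref{l:bethe}) is a special case of a theorem of Ruozzi~\cite{Ruozzi}, conjectured in~\cite{SWW}. Our proof of it follows the pattern of Gurvits's capacity method~\cite{Gurvits,AOG,SV}, with FKG in place of real stability. Galanis and \v{S}tefankovi\v{c}~\cite{GS} apply Ruozzi's theorem to the same random graph, with opposite fields on the two sides, in their work on Glauber dynamics. The idea of turning one-sided bounds into two-sided ones by matching the total appears, in local form, in~\cite{MMS,SlySun}. The facts about the first moment exponent (Lemma~\ref{l:Phi}) are known from~\cite{DFJ,MWW,GSV16}, and we include a proof.

Galanis, Guo, He, \v{S}tefankovi\v{c} and Vigoda~\cite{GGHSV} use random wiring to avoid a second moment in their hardness proof for colorings and Potts models. They join gadgets by long paths and start from approximate Max-Cut. Their phases have equal weight by the symmetry of the colors, which has no counterpart in our gadget. What is new here, as far as we know, is the three-inequality argument above and its use in the reduction.

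\subsection{Preliminaries}\label{s:prelim}

We identify an independent set with its indicator vector $\sigma$, and write $|\sigma|$ for its size and $\mu_G$ for the hardcore measure. Parallel edges are allowed, since merging them changes no independent set and raises no degree. For a vector $z$ of positive fugacities, $Z_G(z)=\sum_\sigma\prod_v z_v^{\sigma_v}$, where the sum is over independent sets. We write $\mu(f)$ for the mean of $f$ under $\mu$, and keep $\E$ for averages over random graphs. Throughout, $d\geq3$ and $\lambda>\lambda_c(d)$ are fixed, and constants may depend on them.

We use three standard results.
\begin{enumerate}
\item \emph{Max-Cut}~\cite{GJS}. Deciding whether a simple graph has a cut with at least a given number of edges is NP-complete.

\item \emph{Counting gives sampling}~\cite{JVV}. An FPRAS for $Z_G$ on graphs of maximum degree at most $d$ yields a polynomial time algorithm that samples from $\mu_G$ on these graphs within total variation distance $1/10$. (Reveal the vertices in turn. A vertex $v$ is vacant with probability $Z_{G-v}/Z_G$, and either outcome leaves a hardcore model on an induced subgraph.)

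\item \emph{The FKG inequality}~\cite{FKG}. Let $G$ be bipartite with sides $L$ and $R$, and let $\mu$ be its hardcore measure with arbitrary positive fugacities. If $f$ and $g$ are both nondecreasing in the spins of $L$ and nonincreasing in the spins of $R$, then $\mu(fg)\geq\mu(f)\mu(g)$. (Let $\vee$ be union on $L$ and intersection on $R$, and let $\wedge$ be the reverse. The independent sets then form a distributive lattice, and the hypothesis $\mu(\sigma\vee\sigma')\mu(\sigma\wedge\sigma')\geq\mu(\sigma)\mu(\sigma')$ of~\cite{FKG} holds with equality.)
\end{enumerate}

Let $\cT=\{(\alpha,\beta):\alpha,\beta\geq0,\ \alpha+\beta\leq1\}$. Write $h(\alpha)$ and $h(\alpha,\beta)$ for the entropies, with natural logarithms, of the probability vectors $(\alpha,1-\alpha)$ and $(\alpha,\beta,1-\alpha-\beta)$. On $\cT$ define
\begin{align*}
J(\alpha,\beta)&=h(\alpha)+h(\beta)-h(\alpha,\beta),\\
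\Phi(\alpha,\beta)&=(\alpha+\beta)\log\lambda+h(\alpha)+h(\beta)-dJ(\alpha,\beta).
\end{align*}
The assumption $\lambda>\lambda_c$ enters only through the following calculus lemma, proved in Section~\ref{s:Phi}.

\begin{lemma}\label{l:Phi}
There are constants $p^+>p^->0$ with $p^++p^-<1$, and $c>0$, such that for all $(\alpha,\beta)\in\cT$ with $\alpha\geq\beta$,
\[
\Phi(\alpha,\beta)\leq\Phi(p^+,p^-)-c\left(|\alpha-p^+|+|\beta-p^-|\right)^2 .
\]
\end{lemma}

We set $\Phi^*=\Phi(p^+,p^-)$, $\delta=p^+-p^-$ and $\kappa=1-p^+-p^-$. Note that $\delta,\kappa\in(0,1)$.

\subsection{Comments and Open Problems}

Sly and Sun prove more than Theorem~\ref{t:main}: they treat regular graphs, approximation within an exponential factor, and the antiferromagnetic Ising model. We do not pursue these extensions, and we have not optimized any exponent. Our use of FKG is essential, and it would be interesting to find a substitute for it in models with more than two spins.

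Section~\ref{s:proof} states the properties of the gadget and carries out the reduction. Section~\ref{s:partition} proves these properties, and Section~\ref{s:Phi} proves Lemma~\ref{l:Phi}.

\section{Proof of Theorems~\ref{t:main} and~\ref{t:lambda1}}\label{s:proof}

\subsection{Construction of $G$}

Let $W=W^+\cup W^-$, where $W^+$ and $W^-$ are disjoint sets of size $n$. The gadget $G$ is the union of $d$ independent uniformly random perfect matchings between $W^+$ and $W^-$. For an independent set $\sigma$ put $\sigma^\pm=\sum_{v\in W^\pm}\sigma_v$. Its \emph{phase} is $Y=+$ if $\sigma^+\geq\sigma^-$, and $Y=-$ otherwise. The predicted occupation probabilities in phase $s\in\{+,-\}$ are
\[
\tau^s_v=\begin{cases}p^+&\text{if }v\in W^{s},\\ p^-&\text{if }v\in W^{-s}.\end{cases}
\]

\begin{theorem}\label{t:gadget}
With probability tending to $1$ as $n\to\infty$, the graph $G$ satisfies, for both phases $s$,
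\begin{equation}\label{e:balance}
\mu_G(Y=s)\geq n^{-5d}
\end{equation}
and, for every $a\in\{-1,1\}^W$,
\begin{equation}\label{e:conc}
\mu_G\Big(\sum_{v\in W}a_v(\sigma_v-\tau_v^s)>n^{3/4}\ \Big|\ Y=s\Big)\leq e^{-n^{1/5}}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{s:partition}.

\subsection{Reduction to Max-Cut}

Let $H$ be a simple graph with $N$ vertices and $m$ edges. By adding isolated vertices we may assume that $N$ is large, and all asymptotics in this section are as $N\to\infty$. Put
\[
n=N^{25},\qquad k=N^2,\qquad K=2km\leq N^4 .
\]
Let $\Hhat$ be the disjoint union of copies $G_x$, $x\in V(H)$, of one gadget $G$. For each edge $xy$ of $H$ and each side $s\in\{+,-\}$ we make $k$ \emph{links}, so there are $K$ links in all.
\begin{itemize}
\item A link consists of a uniformly random edge $uv$ of $G_x$ and a uniformly random edge $u'v'$ of $G_y$, labeled so that $u$ and $u'$ lie on side $s$. Edges are counted with multiplicity, and all choices are independent.
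\item To obtain $H^G$ from $\Hhat$, add the edge $uu'$ for every link, and then delete the vertices $v$ and $v'$ of every link.
\end{itemize}
Since $G$ is regular, each of $u,v,u',v'$ is uniform on its side of its copy. So the $4K$ chosen vertices are distinct with probability $1-O(K^2/n)=1-o(1)$. In that case $H^G$ has maximum degree at most $d$, because a vertex that gains a neighbor also loses one.

The independent sets of $H^G$ are exactly the independent sets of $\Hhat$ that satisfy $\sigma_v=\sigma_{v'}=\sigma_u\sigma_{u'}=0$ for every link. Each therefore has a vector of phases $\cY\in\{+,-\}^{V(H)}$. Let $Z_{H^G}(\cY)$ and $Z_{\Hhat}(\cY)$ be the partition functions restricted to a given vector of phases, and let $\Cut(\cY)$ be the number of edges $xy$ of $H$ with $\cY_x\neq\cY_y$. Define
\[
\widetilde Z(\cY)=Z_{\Hhat}(\cY)\,\kappa^K(1-\delta^2)^{k(m-\Cut(\cY))}.
\]

\begin{lemma}\label{l:cut}
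Fix a gadget $G$ satisfying~\eqref{e:balance} and~\eqref{e:conc}. Averaging over the links, we have, uniformly in $G$, $H$ and $\cY$,
\[
\E\left|\frac{Z_{H^G}(\cY)}{\widetilde Z(\cY)}-1\right|=o(1).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the hardcore measure on $\Hhat$ conditioned on the phases being $\cY$. It is the product of the measures $\mu_G(\,\cdot\mid Y=\cY_x)$. For $w\in G_x$ write $\tau_w=\tau_w^{\cY_x}$.

We first show that a spin at a random vertex may be replaced by its predicted mean. Let $F$ be any function of $\sigma$ with values in $[0,1]$, and let $a_w\in\{-1,1\}$ be the sign of $\pi(F\cdot(\sigma_w-\tau_w))$. By~\eqref{e:conc}, for each copy $G_x$,
\[
\sum_{w\in G_x}\big|\pi(F\cdot(\sigma_w-\tau_w))\big|
=\pi\Big(F\sum_{w\in G_x}a_w(\sigma_w-\tau_w)\Big)
\leq n^{3/4}\pi(F)+2ne^{-n^{1/5}}.
\]
So if $w$ is uniform on one side of one copy, then
\begin{equation}\label{e:onespin}
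\E\big|\pi(F\cdot(\sigma_w-\tau_w))\big|\leq n^{-1/4}\pi(F)+2e^{-n^{1/5}}.
\end{equation}

Now number the links, and let $u,v,u',v'$ be the vertices of the $j$th. Since $\sigma_u=\sigma_{u'}=1$ forces $\sigma_v=\sigma_{v'}=0$, the indicator of the constraint imposed by this link is
\[
\chi_j=(1-\sigma_v)(1-\sigma_{v'})-\sigma_u\sigma_{u'}.
\]
Thus $Z_{H^G}(\cY)=Z_{\Hhat}(\cY)P_K$, where $P_j=\pi(\chi_1\cdots\chi_j)$ and $P_0=1$. Replacing spins by their predicted means turns $\chi_j$ into
\[
\rho_j=(1-\tau_v)(1-\tau_{v'})-\tau_u\tau_{u'}=
\begin{cases}
\kappa&\text{if }\cY_x\neq\cY_y,\\
\kappa(1+\delta)&\text{if }\cY_x=\cY_y=s,\\
\kappa(1-\delta)&\text{if }\cY_x=\cY_y=-s,
\end{cases}
\]
where $xy$ and $s$ are the edge of $H$ and the side to which the link belongs. These numbers are not random, and $\widetilde Z(\cY)=Z_{\Hhat}(\cY)\rho_1\cdots\rho_K$. With $R_j=P_j/(\rho_1\cdots\rho_j)$, we must show that $\E|R_K-1|=o(1)$.

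We have the identity
\begin{align*}
\rho_j-\chi_j={}&(\sigma_v-\tau_v)(1-\sigma_{v'})+(\sigma_{v'}-\tau_{v'})(1-\tau_v)\\
&+(\sigma_u-\tau_u)\sigma_{u'}+(\sigma_{u'}-\tau_{u'})\tau_u .
\end{align*}
In each term the second factor lies in $[0,1]$ and depends only on the edge chosen in the other copy. Condition on that edge and on the earlier links, and apply~\eqref{e:onespin} with $F$ equal to $\chi_1\cdots\chi_{j-1}$ times the second factor. Adding the four bounds gives
\[
\E|P_j-\rho_jP_{j-1}|\leq 4n^{-1/4}\,\E P_{j-1}+8e^{-n^{1/5}}.
\]
Every $\rho_j$ is at least $\rho=\kappa(1-\delta)$, and $\rho^{-K}e^{-n^{1/5}}\leq e^{O(N^4)-N^5}=o(n^{-1/4})$. So, for large $N$ and $\epsilon=5\rho^{-1}n^{-1/4}$,
\[
\E|R_j-R_{j-1}|\leq 4\rho^{-1}n^{-1/4}\,\E R_{j-1}+8\rho^{-K}e^{-n^{1/5}}\leq\epsilon\,\big(1+\E|R_{j-1}-1|\big).
\]
By induction $1+\E|R_j-1|\leq(1+\epsilon)^j$. Since $K\epsilon=o(1)$, the lemma follows.
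\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:lambda1}]
Given $H$, construct $G$ and $H^G$, and let $\widetilde Z=\sum_\cY\widetilde Z(\cY)$. By Theorem~\ref{t:gadget}, Lemma~\ref{l:cut} and Markov's inequality, with probability $1-o(1)$ the gadget satisfies~\eqref{e:balance}, the graph $H^G$ has maximum degree at most $d$, and
\begin{equation}\label{e:L1}
\sum_\cY\big|Z_{H^G}(\cY)-\widetilde Z(\cY)\big|\leq\widetilde Z/100.
\end{equation}
Suppose that all three hold. By~\eqref{e:balance}, any two of the numbers $Z_{\Hhat}(\cY)$ differ by a factor of at most $n^{5dN}$. Comparing with a maximum cut, we see that the vectors $\cY$ that are not maximum cuts contribute at most a fraction
\[
2^Nn^{5dN}(1-\delta^2)^k\leq\exp\big(O(N\log N)-\delta^2N^2\big)=o(1)
\]
of $\widetilde Z$. By~\eqref{e:L1}, the phases of a sample from $\mu_{H^G}$ then form a maximum cut of $H$ with probability at least $0.97$.

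If there is an FPRAS, we can sample from $\mu_{H^G}$ within distance $1/10$ in time polynomial in $N$. Reading off the phases produces a cut of $H$, which is a maximum cut with probability at least $0.87-o(1)$. We accept if this cut has the required number of edges, and otherwise (or if the degree bound failed) we reject. This places Max-Cut in RP, so NP$=$RP, which proves Theorem~\ref{t:main}. Theorem~\ref{t:lambda1} follows by taking $\lambda=1$ and degree bound $6$.
\end{proof}

\section{The partition function of $G$}\label{s:partition}

For a function $F$ of the independent sets of the gadget, write
\[
\langle F\rangle=e^{-n\Phi^*}\sum_\sigma\lambda^{|\sigma|}F(\sigma),
\]
so that $\mu_G(F)=\langle F\rangle/\langle1\rangle$. Throughout this section $t=n^{-1/2}$ and $M=n^{2d+1}$.

\subsection{First Moment Analysis}

The deviation of $\sigma$ from the densities predicted for its phase $Y$ is
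\[
\Delta(\sigma)=|\sigma^{Y}-np^+|+|\sigma^{-Y}-np^-|.
\]

\begin{lemma}\label{l:first}
With probability $1-O(1/n)$ we have $\langle e^{2t\Delta}\rangle\leq M$.
\end{lemma}

\begin{proof}
Fix sets of sizes $i=\alpha n$ in $W^+$ and $j=\beta n$ in $W^-$. A random perfect matching has no edge between them with probability $\binom{n-j}{i}/\binom ni$, which is zero unless $(\alpha,\beta)\in\cT$. We use the standard bounds $\binom{n}{i,\,j,\,n-i-j}\leq e^{nh(\alpha,\beta)}$ and $\binom ni\geq e^{nh(\alpha)}/(n+1)$. The expected total weight of the independent sets with $(\sigma^+,\sigma^-)=(i,j)$ is
\[
\lambda^{i+j}\,\frac{\binom{n}{i,\,j,\,n-i-j}^d}{\binom ni^{d-1}\binom nj^{d-1}}
\leq(n+1)^{2d-2}e^{n\Phi(\alpha,\beta)}
\leq(n+1)^{2d-2}e^{n\Phi^*-c\Delta^2/n},
\]
by Lemma~\ref{l:Phi} and the symmetry of $\Phi$. Since $2t\Delta-c\Delta^2/n\leq1/c$, summing over $(i,j)$ gives $\E\langle e^{2t\Delta}\rangle\leq e^{1/c}(n+1)^{2d}$. Markov's inequality completes the proof.
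\end{proof}

This is the only place where the randomness of $G$ is used.

\subsection{The Bethe Lower Bound}

\begin{lemma}\label{l:bethe}
Let $\Gamma=(V,E)$ be a bipartite multigraph, and let $\tau\in(0,1)^V$ satisfy $\tau_u+\tau_v<1$ for every edge $uv$. Then for all $z\in(0,\infty)^V$,
\begin{equation}\label{e:bethe}
\log Z_\Gamma(z)\geq\sum_{v\in V}\big(\tau_v\log z_v+h(\tau_v)\big)-\sum_{uv\in E}J(\tau_u,\tau_v).
\end{equation}
\end{lemma}

\begin{proof}
By concavity of the logarithm, for positive numbers $A_i$ and a positive probability vector $(q_i)$,
\begin{equation}\label{e:gibbs}
\log\sum_iA_i\geq\sum_iq_i\log A_i-\sum_iq_i\log q_i,
\end{equation}
with equality when $q_i$ is proportional to $A_i$. We prove~\eqref{e:bethe} for all $z$ at once, by induction on the number of edges. If there are none, it follows from $\log(1+z_v)\geq\tau_v\log z_v+h(\tau_v)$, a case of~\eqref{e:gibbs}.

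Otherwise let $\Gamma'$ be $\Gamma$ with one edge $uv$ removed. Put $\alpha=\tau_u$ and $\beta=\tau_v$, and let $\Lambda$ be the right side of~\eqref{e:bethe} for $\Gamma'$ and $z$. Let $A,B,C,D$ be the total weights of the independent sets of $\Gamma'$ that contain neither of $u$ and $v$, only $u$, only $v$, and both. Then $A,B,C>0$ and $Z_\Gamma(z)=A+B+C$. Since $u$ and $v$ lie on opposite sides, FKG applied to $\sigma_u$ and $1-\sigma_v$ gives $AD\leq BC$.

Multiply $z_u$ by $x>0$ and $z_v$ by $y>0$. The induction hypothesis gives
\begin{align*}
\Lambda+\alpha\log x+\beta\log y&\leq\log(A+Bx+Cy+Dxy)\\
&\leq\log A+\log\Big(1+\frac{Bx}{A}\Big)+\log\Big(1+\frac{Cy}{A}\Big).
\end{align*}
Choose $x$ and $y$ so that $Bx/A=\alpha/(1-\alpha)$ and $Cy/A=\beta/(1-\beta)$. By the equality case of~\eqref{e:gibbs}, the last two terms equal $\alpha\log(Bx/A)+h(\alpha)$ and $\beta\log(Cy/A)+h(\beta)$. Cancelling $\alpha\log x+\beta\log y$ and using~\eqref{e:gibbs} once more, we obtain
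\begin{align*}
\Lambda&\leq(1-\alpha-\beta)\log A+\alpha\log B+\beta\log C+h(\alpha)+h(\beta)\\
&\leq\log(A+B+C)+J(\alpha,\beta).
\end{align*}
This is~\eqref{e:bethe} for $\Gamma$.
\end{proof}

\subsection{The measure in each phase}

\begin{proof}[Proof of Theorem~\ref{t:gadget}]
Let $n$ be large and assume the bound of Lemma~\ref{l:first}. In particular $\langle1\rangle\leq\langle e^{t\Delta}\rangle\leq M$. Fix a phase $s$, and for $S\subseteq W$ define
\[
X_S=\sum_{v\in S\cap W^s}(\sigma_v-p^+)-\sum_{v\in S\cap W^{-s}}(\sigma_v-p^-).
\]
From the definition of $\Delta$,
\begin{equation}\label{e:XW}
|X_W|\leq\Delta\quad\text{if }Y=s,\qquad\quad X_W\leq\Delta-2\delta n\quad\text{if }Y=-s.
\end{equation}

Apply Lemma~\ref{l:bethe} to $G$ with $\tau=\tau^s$, giving fugacity $\lambda e^t$ to $S\cap W^s$, fugacity $\lambda e^{-t}$ to $S\cap W^{-s}$, and fugacity $\lambda$ to all other vertices. The right side of~\eqref{e:bethe} is $n\Phi^*+tp^+|S\cap W^s|-tp^-|S\cap W^{-s}|$, so the lemma says exactly that
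\begin{equation}\label{e:lower}
\langle e^{tX_S}\rangle\geq1\qquad\text{for every }S\subseteq W.
\end{equation}
The functions $X_S$ and $X_{W\setminus S}$ are nondecreasing in the spins of $W^s$ and nonincreasing in those of $W^{-s}$, and their sum is $X_W\leq\Delta$. Using~\eqref{e:lower} for $W\setminus S$ and then FKG, we get the key estimate: for every $S\subseteq W$,
\begin{equation}\label{e:upper}
\langle e^{tX_S}\rangle\leq\langle e^{tX_S}\rangle\langle e^{tX_{W\setminus S}}\rangle\leq\langle1\rangle\langle e^{tX_W}\rangle\leq M^2.
\end{equation}

To prove~\eqref{e:balance}, take $S=W$ in~\eqref{e:lower}. By~\eqref{e:XW} and the Cauchy--Schwarz inequality,
\[
1\leq\langle\one_{Y=s}\,e^{t\Delta}\rangle+e^{-2\delta\sqrt n}\langle e^{t\Delta}\rangle\leq\sqrt{\langle\one_{Y=s}\rangle M}+\tfrac12 .
\]
Hence $\langle\one_{Y=s}\rangle\geq1/(4M)$, and $\mu_G(Y=s)\geq1/(4M^2)\geq n^{-5d}$.

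To prove~\eqref{e:conc}, let $S=\{v\in W^s:a_v=1\}\cup\{v\in W^{-s}:a_v=-1\}$. When $Y=s$, \eqref{e:XW} gives
\[
\sum_{v\in W}a_v(\sigma_v-\tau^s_v)=X_S-X_{W\setminus S}=2X_S-X_W\leq2X_S+\Delta.
\]
If this exceeds $n^{3/4}$, then $tX_S$ or $t\Delta$ exceeds $n^{1/4}/3$. By Markov's inequality and~\eqref{e:upper}, the conditional probability in~\eqref{e:conc} is at most
\[
\frac{\langle e^{tX_S}\rangle+\langle e^{t\Delta}\rangle}{\langle\one_{Y=s}\rangle}\,e^{-n^{1/4}/3}\leq8M^3e^{-n^{1/4}/3}\leq e^{-n^{1/5}}.\qedhere
\]
\end{proof}

\section{The maximum of $\Phi$}\label{s:Phi}

\begin{proof}[Proof of Lemma~\ref{l:Phi}]
The function $\Phi$ is symmetric and continuous on $\cT$. With $\gamma=1-\alpha-\beta$,
\[
\frac{\partial\Phi}{\partial\alpha}=\log\frac{\lambda\gamma^d}{\alpha(1-\alpha)^{d-1}}.
\]
For fixed $\beta<1$ this tends to $+\infty$ as $\alpha\downarrow0$ and to $-\infty$ as $\alpha\uparrow1-\beta$. The same holds with the variables exchanged, so every maximizer of $\Phi$ is an interior critical point.

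The substitution $x=\alpha/\gamma$, $y=\beta/\gamma$ maps the interior of $\cT$ bijectively onto $(0,\infty)^2$. It turns the critical point equations into
\[
x=f(y),\qquad y=f(x),\qquad\text{where } f(x)=\lambda(1+x)^{-(d-1)}.
\]
Put $a=x/(1+x)$, $b=y/(1+y)$ and $\theta=(d-1)^2ab$. At a critical point $(f\circ f)'(x)=\theta$. Differentiating $\Phi$ again gives
\[
-\gamma\,\nabla^2\Phi=\begin{pmatrix}a^{-1}+(d-1)b&d\\ d&b^{-1}+(d-1)a\end{pmatrix},
\]
a matrix with determinant $(1-ab)(1-\theta)/(ab)$. So $\nabla^2\Phi$ is negative definite if $\theta<1$ and indefinite if $\theta>1$.

\emph{Critical points with $x=y$.} Here $x$ is the unique solution $x^*$ of $x(1+x)^{d-1}=\lambda$. The left side is increasing and equals $\lambda_c$ at $x=1/(d-2)$. Thus $\lambda>\lambda_c$ gives $a=b>1/(d-1)$ and $\theta>1$, and this point is not a maximizer.

\emph{Critical points with $x>y$.} Let $r=(1+x)/(1+y)>1$. Then $x/y=f(y)/f(x)=r^{d-1}$, so $a=r^{d-2}b$. Also $1-b=r(1-a)$. Solving for $b$ and applying the AM--GM inequality, which is strict because $d\geq3$, we find
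\[
b=\frac1{1+r+\dots+r^{d-2}},\qquad\sqrt{ab}=\frac{r^{(d-2)/2}}{1+r+\dots+r^{d-2}}<\frac1{d-1}.
\]
So $\theta<1$ at every such point. These points correspond to the zeros of $f(f(x))-x$ in $(x^*,\infty)$, and at each zero this function has derivative $\theta-1<0$. A smooth function cannot have negative derivative at two consecutive zeros, so there is at most one such point.

It follows that $\Phi$ has exactly one maximizer $(p^+,p^-)$ in $\cT\cap\{\alpha\geq\beta\}$. It lies in the interior of $\cT$, satisfies $p^+>p^-$, and has negative definite Hessian. Taylor's theorem gives the required bound near this point, and compactness gives it elsewhere after decreasing~$c$.
\end{proof}

\end{document}
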